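\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\mathbf{d}}
\newcommand{\loc}{\mathrm{loc}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Moving Equilibria as a Fixed Set:\\
Short Proofs of Tracking and Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Saoud proved an exponential bound for the distance from a trajectory to a
moving closed set of equilibria. The bound holds while the trajectory
stays in a ball on which the set has a locally integrable speed, and in a
tube in which the frozen vector fields reduce the distance at a fixed
exponential rate. We give a simpler proof of this theorem in its full
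generality. The moving set is replaced by its graph over the accumulated
speed. In the sum norm, the tracking error is exactly the distance to
this fixed set, and the speed is one more component of the input. We
also shorten the proofs of the accompanying results: asymptotic tracking
when the local averages of speed and input tend to zero, a limiting set
when the speeds are integrable, and finite length of confined
trajectories when speed and input are integrable and the field is
bounded by a multiple of the distance.
\end{abstract}

\noindent\textbf{Keywords:} Moving equilibrium sets; Tracking; Distance
to a graph; Finite length; Attouch--Wets convergence.

\smallskip
\noindent\textbf{MSC Classification:} 34D05, 34D20, 49J53, 93D09.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:introduction}

When a vector field depends on time, so do its zeros, and one asks how
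far a trajectory lags behind them. Contraction theory answers this
question for a unique equilibrium \cite{Davydov} and for the moving sets
of optimizers of certain primal--dual flows \cite{Cisneros}. For a
continuum of equilibria there is a second question, namely whether the
trajectory settles at a point. In the autonomous case, Bhat and
Bernstein \cite{Bhat} approached it through the arc length of the orbits.

Saoud \cite{Saoud} treated both questions for $\dot x=f(t,x)+u(t)$, with
zero sets $E(t)$ of $f(t,\cdot)$ that need not be bounded, convex or
smooth. Suppose that these sets move with speed at most $v$ on a ball,
and that each frozen field reduces the distance to its zero set at rate
$\kappa$ in a tube around that set. The central theorem of that paper
\cite[Theorem~4.6]{Saoud} says that, for a solution confined to the ball
and the tube, the distance $\dist(t)$ from $x(t)$ to $E(t)$ is absolutely
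continuous and
\[
\dot{\dist}\le-\kappa\dist+v+\|u\|\qquad\text{almost everywhere.}
\]
The proof in \cite{Saoud}, which is already elementary, begins with a
lemma on absolute continuity. It then splits each increment of $\dist$
into a part due to the set and a part due to the trajectory, estimates
the two parts, and gives a separate argument at the zeros of $\dist$. The
same scheme is used for regularized sweeping processes; see
\cite[Lemma~4.4 and Proposition~5.2]{Narvaez}. We know of no other proof
of Saoud's theorem.

Our purpose is to prove the theorem by removing the motion of the set at
the outset. With $V(t)=\int_{t_0}^t v$, consider
\[
K=\bigcup_{s\ge t_0}E(s)\times\{V(s)\}\subset\R^n\times\R .
\]
The speed hypothesis says precisely that, for $y$ in the ball, the
distance from $y$ to $E(t)$ equals the distance from $(y,V(t))$ to $K$ in
the sum norm. The tracking error is therefore a single time-independent
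Lipschitz function evaluated along the curve $(x,V)$, and its absolute
continuity is automatic. The velocity of this curve differs from $(f,0)$
by $(u,v)$, whose norm is $\|u\|+v$, and this gives the differential
inequality.

We then recover the asymptotic results that accompany the theorem. First,
a one-step recursion gives the local-average criterion for tracking, in
place of the series in \cite[Lemma~4.9]{Saoud}. Second, we take the
limiting set to be the set of cluster points of the family $E(t)$. In
\cite[Proposition~5.5]{Saoud} it is obtained by constructing a limit
function on every ball and identifying that function as a distance. The
direct definition avoids this, and it yields the rate on a given ball
from integrability of the speed on that ball alone. Finally, in the
finite-length theorem \cite[Theorem~5.7]{Saoud}, convergence of $(x,V)$
forces the tracking error to converge, so that no convolution estimate is
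needed. No result of \cite{Saoud} is used in our proofs. Its confinement
tests and its results on comparison energies are not revisited here.

The ingredients have precedents. Passing from a moving set to its graph
is standard in viability theory \cite{Aubin}, and measuring time by the
variation of a set is familiar from the theory of Moreau's sweeping
process \cite{Moreau}. The link between Lipschitz behavior of a
set-valued map and the distance to its graph underlies Thibault's notion
of graph regularity; see
\cite[Definition~2.4 and Proposition~2.5]{Ioffe}. The formula for the
distance to a set of cluster points is in \cite[Chapter~4]{Rock}. Our
contribution is the use of these ideas to simplify the proofs. Apart from
the single-radius form of Proposition~\ref{prop:limit}, the statements
are Saoud's.

Section~\ref{sec:notation} lists the hypotheses.
Section~\ref{sec:tracking} proves the tracking theorem, and
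Section~\ref{sec:limit} deals with the limits of the sets and of the
trajectories. Two examples follow in Section~\ref{sec:examples}, and
Section~\ref{sec:conclusion} contains closing comments.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation and Framework}
\label{sec:notation}

This section recalls the part of the setting of \cite{Saoud} that we
need. We write $\|\cdot\|$ for the Euclidean norm and
$\dist(y,A):=\inf_{a\in A}\|y-a\|$, with $\dist(y,\varnothing)=+\infty$.
The numbers $t_0\ge0$ and $R,r,\kappa>0$ are fixed.

Let $f:[t_0,\infty)\times\R^n\to\R^n$ be such that
$E(t):=\{y:f(t,y)=0\}$ is nonempty and closed for each $t$, and let
$u\in L^1_{\loc}([t_0,\infty);\R^n)$. A solution of
\begin{equation}\tag{P}\label{P}
\dot x(t)=f(t,x(t))+u(t)
\end{equation}
is a locally absolutely continuous curve for which \eqref{P} holds almost
everywhere. Its \emph{tracking error} is $\dist(t):=\dist(x(t),E(t))$.
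Since our statements concern a given solution, the Carath\'eodory
conditions imposed on $f$ in \cite{Saoud} play no role.

For nonempty closed sets $A,B\subset\R^n$, let
\[
d_R^{\rm AW}(A,B):=\sup_{\|y\|\le R}|\dist(y,A)-\dist(y,B)|.
\]
Attouch--Wets convergence is convergence in these pseudometrics for all
radii. We assume throughout that a nonnegative
$v\in L^1_{\loc}([t_0,\infty))$ is an \emph{equilibrium speed} for the
radius $R$, that is,
\begin{equation}\tag{HD}\label{HD}
d_R^{\rm AW}(E(t),E(s))\le|V(t)-V(s)|\quad(s,t\ge t_0),
\qquad\text{where }V(t):=\int_{t_0}^t v(\tau)\,d\tau .
\end{equation}
The function $v$ is denoted by $v_{E,R}$ in \cite{Saoud}. We put
$g:=v+\|u\|$.

The \emph{frozen distance decay condition} requires that, for all $t$
outside a fixed null set,
\begin{equation}\tag{FD}\label{FD}
\dist\bigl(y+hf(t,y),E(t)\bigr)\le(1-\kappa h)\,\dist(y,E(t))+o(h)
\qquad(h\downarrow0)
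\end{equation}
whenever $\|y\|\le R$ and $\dist(y,E(t))<r$. The remainder may depend on
$t$ and $y$. At points of positive distance, this is the bound on the
upper directional derivative assumed in \cite{Saoud}. At points of zero
distance it holds automatically, because there $y\in E(t)$ and
$f(t,y)=0$. The two formulations are thus equivalent.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Tracking by Reduction to a Fixed Set}
\label{sec:tracking}

We first prove the main theorem and then deduce the criterion for
asymptotic tracking.

\begin{theorem}[Tracking estimate; {\cite[Theorem~4.6]{Saoud}}]
\label{thm:tracking}
Assume \eqref{HD} and \eqref{FD}. Let $x$ be a solution of \eqref{P} on
$I=[t_0,T]$ or $I=[t_0,\infty)$ such that $\|x(t)\|\le R$ and
$\dist(t)<r$ for all $t\in I$. Then $\dist$ is absolutely continuous on
every compact subinterval of $I$,
\begin{equation}\label{eq:differential}
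\dot{\dist}(t)\le-\kappa\dist(t)+g(t)\qquad\text{for a.e. }t\in I,
\end{equation}
and
\begin{equation}\label{eq:integral}
\dist(t)\le e^{-\kappa(t-t_0)}\dist(t_0)
+\int_{t_0}^t e^{-\kappa(t-s)}g(s)\,ds\qquad\text{for all }t\in I.
\end{equation}
\end{theorem}

\begin{proof}
Give $\R^n\times\R$ the norm $(y,a)\mapsto\|y\|+|a|$, and let $\Delta$ be
the distance in this norm to $K:=\bigcup_{s\ge t_0}E(s)\times\{V(s)\}$.
Then $\Delta$ is $1$-Lipschitz, and
\begin{equation}\label{eq:graph}
\Delta(y,V(t))
=\inf_{s\ge t_0}\bigl\{\dist(y,E(s))+|V(t)-V(s)|\bigr\}
\le\dist(y,E(t))\qquad(y\in\R^n),
\end{equation}
with equality for $\|y\|\le R$ by \eqref{HD}. Hence
$\dist=\Delta(x,V)$, which is locally absolutely continuous.

At almost every $t$, the curve $(x,V)$ has velocity
$(f(t,x(t)),0)+(u(t),v(t))$, and the last vector has norm $g(t)$. The
Lipschitz property, followed by \eqref{eq:graph} and \eqref{FD}, gives
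\begin{align*}
\dist(t+h)
&\le\Delta\bigl(x(t)+hf(t,x(t)),V(t)\bigr)+hg(t)+o(h)\\
&\le(1-\kappa h)\,\dist(t)+hg(t)+o(h)\qquad(h\downarrow0).
\end{align*}
This proves \eqref{eq:differential}. Integrating
$(e^{\kappa t}\dist)'\le e^{\kappa t}g$ gives \eqref{eq:integral}.
\end{proof}

\begin{remark}[Nothing is lost in the reduction]
\label{rem:reduction}
Equality in \eqref{eq:graph} for all $t$ and all $\|y\|\le R$ means that
$\dist(y,E(t))\le\dist(y,E(s))+|V(t)-V(s)|$ for all $s,t$ and all such
$y$. By symmetry in $s$ and $t$, this is \eqref{HD} itself. The set $K$
need not be closed, and $V$ need not be strictly increasing. The point
$x(t)+hf(t,x(t))$ may leave the ball, since only the inequality in
\eqref{eq:graph}, which comes from the choice $s=t$, is applied to it.
\end{remark}

The standard unit-step recursion for an exponential convolution now
controls the error at large times.

\begin{corollary}[Local averages]
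\label{cor:averages}
In Theorem~\ref{thm:tracking}, let $I=[t_0,\infty)$ and
$S(t):=\int_t^{t+1}g(s)\,ds$. Then
\[
\limsup_{t\to\infty}\dist(t)
\le\frac{1}{1-e^{-\kappa}}\,\limsup_{t\to\infty}S(t).
\]
In particular, $S(t)\to0$ implies $\dist(t)\to0$.
\end{corollary}

\begin{proof}
Let $G(t)$ be the integral in \eqref{eq:integral}, and set $g=G=0$ on
$(-\infty,t_0)$. Splitting the integral at $t$ gives
\begin{equation}\label{eq:recursion}
G(t+1)\le e^{-\kappa}G(t)+S(t)\qquad(t\in\R).
\end{equation}
We may suppose that $\limsup S<\infty$. Then the continuous function $S$
is bounded, and induction on unit intervals gives
$G\le\sup S/(1-e^{-\kappa})$. Thus $\limsup G$ is finite, and
\eqref{eq:recursion} yields $(1-e^{-\kappa})\limsup G\le\limsup S$. Now
apply \eqref{eq:integral}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Limiting Geometry and Convergence of Trajectories}
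\label{sec:limit}

We turn to integrable speeds. The candidate for the limiting set is the
outer limit
\[
E_\infty:=\bigcap_{t\ge t_0}\overline{\bigcup_{s\ge t}E(s)} .
\]
It consists of the limits of convergent sequences $e_k\in E(s_k)$ with
$s_k\to\infty$. It is closed and does not depend on $R$.

\subsection{The limiting set}

The following statement contains \cite[Proposition~5.5]{Saoud}.

\begin{proposition}[Rate of approach on one ball]
\label{prop:limit}
If \eqref{HD} holds with $v\in L^1([t_0,\infty))$, then $E_\infty$ is
nonempty and
\begin{equation}\label{eq:rate}
d_R^{\rm AW}(E(t),E_\infty)\le\int_t^\infty v(s)\,ds\qquad(t\ge t_0).
\end{equation}
Consequently, if every radius admits an integrable speed, then
$E(t)\to E_\infty$ in the Attouch--Wets sense.
\end{proposition}

\begin{proof}
We first check the classical formula
\begin{equation}\label{eq:outer}
\dist(y,E_\infty)=\liminf_{s\to\infty}\dist(y,E(s))\qquad(y\in\R^n).
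\end{equation}
The inequality $\ge$ follows from the description of $E_\infty$ by
sequences. If the lower limit is finite, choose times $s_k\to\infty$
realizing it and nearest points $e_k\in E(s_k)$ to $y$. These points are
bounded, and any of their cluster points gives the inequality $\le$.

For $\|y\|\le R$ and $s\ge t$, the number $\dist(y,E(s))$ lies within
$\int_t^\infty v$ of $\dist(y,E(t))$, by \eqref{HD}. So does its lower
limit $\dist(y,E_\infty)$. This proves that $E_\infty\ne\varnothing$ and
that \eqref{eq:rate} holds.
\end{proof}

\subsection{Finite length}

The additional hypothesis for convergence to a point is the
\emph{velocity--distance bound}: for some $L_f\ge0$ and all $t$ outside a
fixed null set,
\begin{equation}\tag{VD}\label{VD}
\|f(t,y)\|\le L_f\,\dist(y,E(t))
\qquad\text{whenever }\|y\|\le R\text{ and }\dist(y,E(t))<r .
\end{equation}

\begin{theorem}[Convergence to a point; {\cite[Theorem~5.7]{Saoud}}]
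\label{thm:length}
In Theorem~\ref{thm:tracking}, let $I=[t_0,\infty)$, and assume also
\eqref{VD} and $g\in L^1([t_0,\infty))$. Then $x(t)$ has a limit
$x_\infty$ and, for every $t\ge t_0$,
\begin{gather}
\int_t^\infty\dist(s)\,ds
\le\frac1\kappa\Bigl(\dist(t)+\int_t^\infty g(s)\,ds\Bigr),
\label{eq:area}\\
\|x_\infty-x(t)\|\le\int_t^\infty\|\dot x(s)\|\,ds
\le\frac{L_f}{\kappa}\Bigl(\dist(t)+\int_t^\infty g(s)\,ds\Bigr)
+\int_t^\infty\|u(s)\|\,ds .
\label{eq:length}
\end{gather}
Any nearest points $p(t)\in E(t)$ to $x(t)$ tend to $x_\infty$, and
$x_\infty\in E_\infty$. If $E(t)$ has a nonempty closed Attouch--Wets
limit, that limit is $E_\infty$ and so contains $x_\infty$.
\end{theorem}

\begin{proof}
Integrate \eqref{eq:differential} over $[t,T]$, discard $\dist(T)\ge0$,
and let $T\to\infty$ to get \eqref{eq:area}. Since
$\|\dot x\|\le L_f\dist+\|u\|$ almost everywhere, $x$ has finite length,
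converges, and satisfies \eqref{eq:length}.

As $V$ also converges, so does $\dist=\Delta(x,V)$, and its limit is zero
because it is integrable. Therefore $p(t)\to x_\infty$, and
$x_\infty\in E_\infty$ by the definition of $E_\infty$. Finally, by
\eqref{eq:outer}, an Attouch--Wets limit of $E(t)$ has the same distance
function as $E_\infty$, so the two closed sets coincide.
\end{proof}

At $t=t_0$, the right-hand side of \eqref{eq:length} is the constant
$\Lambda_R$ of \cite{Saoud}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}
\label{sec:examples}

The first example displays the set $K$ in a case of equality. The second
shows that integrability of the speed for one radius is strictly weaker
than integrability for all radii.

\subsection{A translating hyperplane}

We use the system from \cite[Proposition~4.11]{Saoud}. Given a locally
integrable $v\ge0$, take $u=0$ and
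$f(t,y)=(-\kappa(y_1-V(t)),0,\dots,0)$. Then $E(t)=\{y:y_1=V(t)\}$, and
\eqref{HD} and \eqref{FD} hold for all $R$ and $r$. The set $K$ is the
part of the fixed hyperplane $\{(y,a):y_1=a\}$ that lies over the range
of $V$.

For a solution starting in $E(t_0)$, the function $w=V-x_1$ satisfies
$\dot w=-\kappa w+v$ and $w(t_0)=0$. Hence $\dist=w$, and
\eqref{eq:integral} is an equality. In particular,
$\dist(t+1)\ge e^{-\kappa}\int_t^{t+1}v$, so this solution tracks $E(t)$
asymptotically only if the local averages of $v$ tend to zero.

\subsection{A distant oscillating equilibrium}

Let $n=1$ and $f(t,y)=y(y-10-\sin t)$, so that
$E(t)=\{0,\,10+\sin t\}$. For $R=1$, condition \eqref{HD} holds with
$v=0$, and Proposition~\ref{prop:limit} applies with
$E_\infty=\{0\}\cup[9,11]$. On the other hand,
$\dist(10,E(t))=|\sin t|$ has no limit, so no radius $R\ge10$ admits an
integrable speed.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
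\section{Conclusion}
\label{sec:conclusion}

On a ball where the equilibrium sets have a locally integrable speed, the
distance to the moving set is the distance to a fixed set in one more
dimension. This identity reduces the tracking theorem to a first-order
estimate for a Lipschitz function along a curve. It also explains why the
speed and the input enter the bound only through their sum: they are the
two components of a single perturbation, measured in the sum norm.

\begin{thebibliography}{9}

\bibitem{Aubin}
J.-P. Aubin, Viability tubes, in \emph{Modelling and Adaptive Control},
Springer, Berlin, 1988, 27--47.

\bibitem{Bhat}
S.~P. Bhat and D.~S. Bernstein, Arc-length-based Lyapunov tests for
convergence and stability with applications to systems having a continuum
of equilibria, \emph{Math. Control Signals Systems} \textbf{22} (2010),
155--184.

\bibitem{Cisneros}
P.~Cisneros-Velarde, S.~Jafarpour and F.~Bullo, Distributed and
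time-varying primal-dual dynamics via contraction analysis,
arXiv:2003.12665 (2020).

\bibitem{Davydov}
A.~Davydov, V.~Centorrino, A.~Gokhale, G.~Russo and F.~Bullo,
Time-varying convex optimization: a contraction and equilibrium tracking
approach, arXiv:2305.15595 (2023).

\bibitem{Ioffe}
A.~D. Ioffe, Metric regularity -- a survey, arXiv:1505.07920 (2015).

\bibitem{Moreau}
J.~J. Moreau, Evolution problem associated with a moving convex set in a
Hilbert space, \emph{J. Differential Equations} \textbf{26} (1977),
347--374.

\bibitem{Narvaez}
D.~Narv\'aez and E.~Vilches, Moreau--Yosida regularization of degenerate
state-dependent sweeping processes, arXiv:2104.13959 (2021).

\bibitem{Rock}
R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational Analysis},
Springer, Berlin, 1998.

\bibitem{Saoud}
H.~Saoud, Equilibria in motion: stability, tracking, and convergence,
arXiv:2606.28422 (2026).

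\end{thebibliography}

\end{document}
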